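# A Short Convergence Proof for Normalized Stochastic Heavy Ball with Deterministic Momentum, and a Counterexample for an Adaptive Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The appendix [1] derives strongly convex, convex and nonconvex rates for the normalized stochastic heavy ball method with unbiased, bounded stochastic gradients. Its argument treats the momentum parameters $\beta_k\in[0,1-\delta]$ as deterministic. Under that hypothesis, we obtain all three rates, with explicit constants, from one lemma proved by two Taylor bounds and a one-line induction. The hypothesis cannot simply be dropped. For the adaptive rule that we reconstruct from [1], all three bounds fail on a one-dimensional quadratic, for every $\delta\in(0,1)$. For arbitrary random momentum in $[0,1-\delta]$, we prove strongly convex and nonconvex bounds with an additional term proportional to the gradient variance.

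## 1 Introduction

We study the minimization of a differentiable function $f:\mathbb R^d\to\mathbb R$ from stochastic gradients $\mathbf g^k$. The normalized version of Polyak's heavy ball method [3] starts from a fixed point $\mathbf x^0=\mathbf x^1$ and iterates

$$
\mathbf x^{k+1}=\mathbf x^k-\alpha(1-\beta_k)\mathbf g^k+\beta_k(\mathbf x^k-\mathbf x^{k-1}),\qquad 0\le\beta_k\le1-\delta, \tag{1}
$$

where $\alpha>0$ and $0<\delta<1$. According to [1], this method behaves like stochastic gradient descent (SGD) with step size $\alpha\delta$, up to an error $\mathcal O(\alpha)$. The proof uses three preparatory lemmas, two of which unroll the momentum into double sums, and then a separate calculation for each class of objectives.

Our starting point is that, for any smooth $V$, the numbers $V(\mathbf x^k)$ themselves satisfy (1) as an inequality, up to $\mathcal O(\alpha^2)$. It is therefore enough to bound the increments of one scalar sequence.

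### 1.1 Contributions

- For every deterministic sequence $\beta_k\in[0,1-\delta]$, we prove the three rates of [1] (Theorems 1–3). The proof needs no auxiliary iterate, no unrolling and no regularity of the sequence $\beta_k$.
- We show that these rates are false for the adaptive rule (2) below when the gradients are noisy (Theorem 4).
- For arbitrary momentum in $[0,1-\delta]$, we prove corrected strongly convex and nonconvex bounds (Proposition 1).

**Scope.** Only the appendix of [1] was available to us. We read its theorems from the last lines of its proofs. We take the assumptions and initialization from those proofs and from the precursor [2], and rule (2) is a reconstruction.

We do not prove the theorems for momentum that depends on the gradient noise. By Theorem 4, this cannot be done for rule (2). Theorems 1–3 do not depend on the form of the rule.

### 1.2 Related Works

**Auxiliary iterates.** For constant momentum, the usual proof passes to $\mathbf x^k+\frac{\beta}{1-\beta}(\mathbf x^k-\mathbf x^{k-1})$, which follows an SGD-type recursion [4, 5]. Varying momentum requires an additional parameter recursion [6], or control of the increments of $\beta_k/(1-\beta_k)$ [7].

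**Unrolling.** The analyses in [1, 8, 9] expand the momentum as a weighted sum of past terms. The recent work [9] uses separate decoupling lemmas for convex and nonconvex objectives. It allows adaptive step sizes and unbounded gradients, which we do not treat.

**Ideas used here.** A scalar inequality for the increments of $\|\mathbf x^k-\mathbf x^*\|^2$ is a classical device of Alvarez and Attouch [10]. Lemmas 4 and 5 of [1] already discard past descent terms because of their sign. Our simplification is to apply the scalar inequality to a general smooth function and close it with a constant upper bound, so that one induction covers all three cases. The counterexample borrows rare large gradients from the counterexamples to Adam [11], and uses the iterate-averaging view of momentum [6].

### 1.3 Notation

The norm is Euclidean, $\mathbf x^*$ is a minimizer when one exists, and $\bar{\mathbf x}^K=\frac1K\sum_{k=1}^K\mathbf x^k$. Constants in $\mathcal O(\cdot)$ do not depend on $\alpha$, $k$ or $K$.

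## 2 The Adaptive Rule

Equation (12) of [1] expresses the momentum through $\psi(t)=\big(\frac{1-t}{1+t}\big)^2$, evaluated at the step size times a curvature. With the curvature estimate of [2], this gives, for $k\ge2$,

$$
\beta_{k+1}=\min\{1-\delta,\ \psi(\alpha r_k)\},\qquad r_k=\frac{\|\mathbf g^k-\mathbf g^{k-1}\|}{\|\mathbf x^k-\mathbf x^{k-1}\|}. \tag{2}
$$

Here $\beta_1,\beta_2\in[0,1-\delta]$ are fixed. When the denominator vanishes, we set $\beta_{k+1}=1-\delta$, which is the limit as $r_k\to\infty$.

## 3 Convergence Analysis

**Assumption 1.** $\mathbb E[\mathbf g^k\mid \mathbf g^1,\dots,\mathbf g^{k-1}]=\nabla f(\mathbf x^k)$.

**Assumption 2.** $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** $\|\mathbf g^k\|\le R$ almost surely for all $k$.

**Assumption 4.** The sequence $\beta_k\in[0,1-\delta]$ is deterministic.

Assumption 4 is used implicitly in [1]: the proofs of its Lemmas 4 and 5 move momentum parameters outside expectations. Rule (2) satisfies it in two cases.

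- The gradients are exact, so that the whole run is deterministic.
- One always has $r_k\le L$, and $\alpha\le\delta/(4L)$. Then $\psi(t)\ge1-4t$ gives $\beta_k=1-\delta$ for $k\ge3$. This also covers the variant that computes both gradients in $r_k$ from the same $L$-smooth sample loss.

### 3.1 Deterministic Momentum

**Theorem 1 (Strongly convex case).** *Let Assumptions 1, 3 and 4 hold, let $f$ be $\mu$-strongly convex, and let $2\alpha\delta\mu\le1$. Then*

$$
\mathbb E\|\mathbf x^{K+1}-\mathbf x^*\|^2\le(1-2\alpha\delta\mu)^K\|\mathbf x^1-\mathbf x^*\|^2+\frac{\alpha R^2}{\delta^2\mu}.
$$

This is the contraction factor of [1], on the whole range where it is nonnegative. For larger $\alpha$ the error is trivially $\mathcal O(\alpha)$, because $\|\nabla f(\mathbf x^k)\|\le R$ gives $\|\mathbf x^k-\mathbf x^*\|^2\le R^2/\mu^2\le2\alpha\delta R^2/\mu$.

**Theorem 2 (Convex case).** *Let Assumptions 1, 3 and 4 hold, and let $f$ be convex with a minimizer $\mathbf x^*$. Then*

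$$
\mathbb Ef(\bar{\mathbf x}^K)-\min f\le\frac{\|\mathbf x^1-\mathbf x^*\|^2}{2\alpha\delta K}+\frac{\alpha R^2}{\delta^2}.
$$

In [1], the coefficient of $\|\mathbf x^1-\mathbf x^*\|^2$ is $(L+\alpha)^2/(8KL\alpha^2)$. Ours is no larger when $\alpha\le\delta L/4$. Otherwise ours is at most $8\alpha/(\delta^3L^2)$, and the term is absorbed in $\mathcal O(\alpha)$. So Theorem 2 implies the bound of [1] for every $\alpha$.

**Theorem 3 (Nonconvex case).** *Under Assumptions 1–4,*

$$
\min_{1\le k\le K}\mathbb E\|\nabla f(\mathbf x^k)\|^2\le\frac{f(\mathbf x^1)-\inf f}{\alpha\delta K}+\frac{L\alpha R^2}{\delta^2}.
$$

### 3.2 Noise-Dependent Momentum

Under rule (2), a gradient influences the later momentum parameters, and hence its own total weight in the trajectory. The resulting bias need not vanish with the step size.

**Theorem 4 (Counterexample).** *Fix $\delta\in(0,1)$, and let $p>0$ be sufficiently small in terms of $\delta$. Take*

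$$
f(x)=\tfrac12(x-p)^2,\qquad g^k=x^k-\epsilon_k,\qquad x^0=x^1=0,
$$

*where the $\epsilon_k$ are independent Bernoulli$(p)$ variables. For every $\alpha\in(0,p]$, the iteration (1)–(2) satisfies Assumptions 1–3 with $L=R=1$, and*

$$
\mathbb Ex^k\le x^*-c\quad\text{for all }k,\qquad\text{where } c=\tfrac14\delta^2(1-\delta)^2p.
$$

By Jensen's inequality, the left-hand sides in Theorems 1–3 are then at least $c^2/2$ for all $K$ and all $\alpha\le p$. Letting $K\to\infty$ and then $\alpha\to0$ contradicts each of the three bounds, whatever the constant in $\mathcal O(\alpha)$.

The following bounds remain true.

**Proposition 1 (Arbitrary momentum).** *Let Assumptions 2 and 3 hold, let $\beta_k\in[0,1-\delta]$ be any random variables, and suppose $\mathbb E\|\mathbf g^k-\nabla f(\mathbf x^k)\|^2\le\sigma^2$ for all $k$. Then*

$$
\min_{1\le k\le K}\mathbb E\|\nabla f(\mathbf x^k)\|^2\le\frac{2(f(\mathbf x^1)-\inf f)}{\alpha\delta K}+\frac{2L\alpha R^2+\sigma^2}{\delta^2}.
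$$

*If moreover $f$ is $\mu$-strongly convex and $\alpha\delta\mu\le1$, then*

$$
\mathbb E\|\mathbf x^{K+1}-\mathbf x^*\|^2\le(1-\alpha\delta\mu)^K\|\mathbf x^1-\mathbf x^*\|^2+\frac{2\mu\alpha R^2+\sigma^2}{\delta^2\mu^2}.
$$

Thus minibatches large enough to make $\sigma^2=\mathcal O(\alpha)$ restore the $\mathcal O(\alpha)$ error for rule (2) in these two cases. We do not prove an analogue for general convex $f$.

For fixed $\delta$, the order $\sigma^2$ cannot be improved. Multiplying $\epsilon_k$ and the minimizer in Theorem 4 by $s>0$ multiplies the trajectory, the bias and $\sigma$ by $s$.

## Appendix

**Lemma 1.** *Let Assumptions 1, 3 and 4 hold. Let $V$ have an $H$-Lipschitz gradient and satisfy $\langle\nabla V,\nabla f\rangle\ge0$ everywhere. Then, for $k\ge1$,*

$$
\mathbb EV(\mathbf x^{k+1})\le\mathbb EV(\mathbf x^k)-\alpha\delta\,\mathbb E\langle\nabla V(\mathbf x^k),\nabla f(\mathbf x^k)\rangle+\frac{H\alpha^2R^2}{\delta}. \tag{3}
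$$

*Proof.* Each step $\mathbf x^{k+1}-\mathbf x^k$ is a convex combination of the previous step and $-\alpha\mathbf g^k$, so all steps have length at most $\alpha R$. Hence

$$
V(\mathbf x^{k\pm1})-V(\mathbf x^k)\le\langle\nabla V(\mathbf x^k),\mathbf x^{k\pm1}-\mathbf x^k\rangle+\tfrac12H\alpha^2R^2.
$$

Add $\beta_k$ times the inequality for $k-1$ to the one for $k+1$. By (1), the momentum cancels in the inner product. With $\Delta_k=V(\mathbf x^{k+1})-V(\mathbf x^k)$, we obtain

$$
\Delta_k\le\beta_k\Delta_{k-1}-\alpha(1-\beta_k)\langle\nabla V(\mathbf x^k),\mathbf g^k\rangle+H\alpha^2R^2. \tag{4}
$$

Put $B=H\alpha^2R^2/\delta$ and $q_k=\mathbb E\langle\nabla V(\mathbf x^k),\nabla f(\mathbf x^k)\rangle\ge0$. We have $\Delta_0=0\le B$. If $\mathbb E\Delta_{k-1}\le B$, then taking expectations in (4) under Assumptions 1 and 4 gives

$$
\mathbb E\Delta_k\le(1-\delta)B-\alpha\delta q_k+\delta B=B-\alpha\delta q_k\le B.
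$$

This completes the induction and proves (3). □

**Proof of Theorem 1.** Take $V=\frac12\|\cdot-\mathbf x^*\|^2$, so that $H=1$. Since $\langle\mathbf x-\mathbf x^*,\nabla f(\mathbf x)\rangle\ge\mu\|\mathbf x-\mathbf x^*\|^2$, inequality (3) gives

$$
\mathbb E\|\mathbf x^{k+1}-\mathbf x^*\|^2\le(1-2\alpha\delta\mu)\,\mathbb E\|\mathbf x^k-\mathbf x^*\|^2+2\alpha^2R^2/\delta.
$$

Iterate and sum the geometric series. □

**Proof of Theorem 2.** Take the same $V$, and use $\langle\mathbf x-\mathbf x^*,\nabla f(\mathbf x)\rangle\ge f(\mathbf x)-\min f\ge0$. Sum (3) over $k=1,\dots,K$, divide by $\alpha\delta K$, and apply Jensen's inequality. □

**Proof of Theorem 3.** Take $V=f$ and $H=L$. Sum (3) over $k=1,\dots,K$ and divide by $\alpha\delta K$. □

This completes the proof of the three rates. The rest of the appendix concerns noise-dependent momentum.

**Proof of Theorem 4.** Assumptions 1 and 2 are immediate. Constants in $\mathcal O(\cdot)$ depend only on $\delta$ in this proof. We take $p\le\min\{3\delta/16,\,1/72\}$, and decrease it further in Step 4. Define

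$$
v_k=(x^k-x^{k-1})/\alpha,\qquad y_k=x^k+v_k/4,\qquad\theta_k=1-\delta-\beta_k\in[0,1].
$$

Then $\alpha r_k=|g^k-g^{k-1}|/|v_k|$ and

$$
v_{k+1}=\beta_kv_k+(1-\beta_k)(\epsilon_k-x^k). \tag{5}
$$

*Step 1: boundedness.* From (5),

$$
y_{k+1}=x^k+(1+4\alpha)\Big[\beta_k(y_k-x^k)+\tfrac{1-\beta_k}{4}(\epsilon_k-x^k)\Big].
$$

The weights on $y_k$ and $\epsilon_k$ are nonnegative and sum to at most $(1+4\alpha)(1-3\delta/4)\le1$. So $y_{k+1}$ is a convex combination of $x^k$, $y_k$ and $\epsilon_k$. So is $x^{k+1}$, which lies between $x^k$ and $y_{k+1}$.

By induction, $x^k,y_k\in[0,1]$. Therefore $|g^k|\le1$, which is Assumption 3, and (5) gives $|v_k|\le1$.

*Step 2: the means.* Let $h_k=\mathbb E[\theta_k(v_k+x^k-p)]$. Since $\epsilon_k$ is independent of $(\beta_k,v_k,x^k)$, equation (5) gives

$$
\mathbb Ev_{k+1}=(1-\delta)\mathbb Ev_k+\delta\big(p-h_k/\delta-\mathbb Ex^k\big).
$$

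This has the form of (5). By the calculation in Step 1, $\mathbb Ex^{k+1}$ and $\mathbb Ey_{k+1}$ are convex combinations of $\mathbb Ex^k$, $\mathbb Ey_k$ and $p-h_k/\delta$.

We prove by induction that $\mathbb Ex^j,\mathbb Ey_j\le p-c$. For $j\le4$, both variables are at most $\frac14+3\alpha$, and they vanish unless one of $\epsilon_1,\epsilon_2,\epsilon_3$ equals $1$. Their means are thus at most $3p(\frac14+3p)\le7p/8\le p-c$.

It remains to show that $h_k\ge c$ whenever $k\ge4$ and $\mathbb Ex^j\le p$ for all $j\le k$. Write

$$
h_k=\mathbb E[4\theta_ky_k]-\mathbb E[\theta_k(3x^k+p)]. \tag{6}
$$

*Step 3: the second term of (6).* If $\epsilon_{k-1}=\epsilon_{k-2}$, then either $r_{k-1}=1$ or its denominator vanishes. Since $\psi(\alpha)\ge1-4\alpha\ge1-\delta$, both cases give $\theta_k=0$.

The event $\epsilon_{k-1}\ne\epsilon_{k-2}$ has probability at most $2p$ and is independent of $x^{k-2}$. Using $x^k\le x^{k-2}+2p$, we get

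$$
\mathbb E[\theta_k(3x^k+p)]\le2p\,(3\mathbb Ex^{k-2}+7p)\le20p^2.
$$

*Step 4: the first term of (6).* For $j\le k$ we have $\mathbb E|g^j|\le2p$. The inequality $|v_{j+1}|\le(1-\delta)|v_j|+|g^j|$ then gives $\mathbb E|v_j|\le2p/\delta$. Hence

$$
Z=x^{k-2}+|g^{k-3}|+|v_{k-2}|
$$

has mean at most $5p/\delta$. It depends only on $\epsilon_1,\dots,\epsilon_{k-3}$. By Markov's inequality and independence, the event

$$
A=\{Z\le10p/\delta,\ \epsilon_{k-2}=1,\ \epsilon_{k-1}=0\}
$$

has probability at least $p(1-p)/2$.

On $A$ we have $g^{k-2}=-1+\mathcal O(p)$, while $g^{k-3}$, $g^{k-1}$ and $v_{k-2}$ are $\mathcal O(p)$. Since $\psi(t)\to1$ as $t\to\infty$, rule (2) gives $\beta_{k-1}=1-\delta$ for small $p$. With $w=1-\beta_{k-2}\in[\delta,1]$, two applications of (5) give

$$
v_{k-1}=w+\mathcal O(p),\qquad v_k=(1-\delta)w+\mathcal O(p).
$$

In particular, $\alpha r_{k-1}=1/w+\mathcal O(p)$. The function $\psi$ is Lipschitz on $[0,\infty)$, and $\psi(1/w)=\big(\frac{1-w}{1+w}\big)^2\le(1-\delta)^2$. Therefore, on $A$,

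$$
\theta_k\ge\delta(1-\delta)-\mathcal O(p),\qquad4y_k\ge v_k\ge\delta(1-\delta)-\mathcal O(p).
$$

Since $\theta_ky_k\ge0$ everywhere, (6) and Step 3 yield

$$
h_k\ge\tfrac12\delta^2(1-\delta)^2p-\mathcal O(p^2)\ge c
$$

for all sufficiently small $p$, uniformly in $k$ and in $\alpha\le p$. □

**Proof of Proposition 1.** Inequality (4) holds on every sample path and uses only Assumption 3. Suppose that $\langle\nabla V(\mathbf x^k),\mathbf g^k\rangle\ge P_k-N_k$ with $P_k,N_k\ge0$. Set

$$
B_0=0,\qquad B_k=(1-\delta)B_{k-1}+H\alpha^2R^2+\alpha N_k.
$$

If $\Delta_{k-1}\le B_{k-1}$, then (4) gives $\Delta_k\le B_k-\alpha\delta P_k\le B_k$. By induction this holds for all $k$, and so

$$
\mathbb E\Delta_k\le-\alpha\delta\,\mathbb EP_k+\frac{H\alpha^2R^2+\alpha\sup_j\mathbb EN_j}{\delta}.
$$

Let $\boldsymbol\xi^k=\mathbf g^k-\nabla f(\mathbf x^k)$.

For $V=f$, Young's inequality allows $P_k=\frac12\|\nabla f(\mathbf x^k)\|^2$ and $N_k=\frac12\|\boldsymbol\xi^k\|^2$. Summing over $k$ gives the first bound.

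For $V=\frac12\|\cdot-\mathbf x^*\|^2$, strong convexity and Young's inequality allow $P_k=\frac\mu2\|\mathbf x^k-\mathbf x^*\|^2$ and $N_k=\frac1{2\mu}\|\boldsymbol\xi^k\|^2$. Iterating gives the second bound. □

## References

[1] Appendix containing Lemmas 3–5 and the proofs of Theorems 1–3. We believe it belongs to Z. Wen, X. Deng, T. Sun and D. Li, *Normalized stochastic heavy ball with adaptive momentum*, ECAI 2023, but have not verified this attribution.

[2] T. Sun, H. Ling, Z. Shi, D. Li and B. Wang. Training deep neural networks with adaptive momentum inspired by the quadratic optimization. arXiv:2110.09057.

[3] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics* 4, 1964.

[4] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.

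[5] T. Yang, Q. Lin and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257.

[6] O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. arXiv:2006.07867.

[7] M. Vidyasagar. Convergence of momentum-based optimization algorithms with time-varying parameters. arXiv:2506.11904.

[8] A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. arXiv:2003.02395.

[9] J. Zhang, Q. Shi and Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: a general convergence analysis. arXiv:2609.36668.

[10] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis* 9, 2001.

[11] S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
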